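# The Computational Content of Bounded Inductive Rationality

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounded inductive rationality, introduced by Oesterheld, Demski and Conitzer, is a standard for agents who lack logical omniscience. It asks an agent to respect the promises of a class of hypotheses unless its tests have discredited them. It does not ask the agent to compute these hypotheses, and it tolerates infinitely many wrong estimates. One might therefore expect that an agent can meet it by hedging among guesses about what the hypotheses say. We show that this depends on how tests are selected. If they are selected deterministically, then even an environment with a single option can extract from the agent whatever its hypotheses compute. This gives a converse to the known existence theorem, for every class closed under polynomial-time reductions. In particular, an oracle suffices for covering all computable hypotheses if and only if it is high or computes a completion of Peano arithmetic. If secret coin flips decide which rounds count as tests, then hedging works and strictly less is needed, although choices and estimates remain deterministic. Finally, with unrestricted test sets and a uniform bound on overestimation, covering all computable hypotheses in a repeated problem is exactly as hard as guessing the first $m$ bits of every computable sequence in $o(\log m)$ guesses.

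## 1 Introduction

Oesterheld, Demski and Conitzer [13] define boundedly rational inductive agents (BRIAs) relative to a class of hypotheses, each of which recommends options and promises rewards. They construct a BRIA for any computably enumerable class by running the hypotheses and holding an auction among them [13, Thm. 1]. They also show that, degenerate cases aside, a BRIA cannot belong to the complexity class that it covers [13, Thm. 2]. These results leave a large gap. The first uses the ability to run every hypothesis. The second says only that the agent must do something that no hypothesis does.

This paper asks whether a BRIA has to be able to compute its hypotheses at all. The question bears on the purpose of the theory, since the answer tells us how much logical knowledge the criterion implicitly requires. We give the definitions in Sect. 2, and explain in Sect. 3 why one might expect the answer to be no.

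Our main result (Sect. 4) is that the answer is yes for agents that compute their tests deterministically, as those of [13] do. This determines exactly which oracles suffice for covering all computable hypotheses. It also has counterparts for space and circuit size. In Sect. 5, we show that the answer becomes no once the agent may randomize its record keeping. In Sect. 6, we determine how much the agent must still know if its tests are unrestricted. Sect. 7 covers related work. The main text explains the ideas, and Appendix A contains complete proofs.

## 2 Setting

### 2.1 The criterion

A *decision problem* is a nonempty finite set of binary strings, called options. In round $t=1,2,\dots$, the agent sees a problem $\mathrm{DP}_t$, chooses an option, and receives a rational reward $r_t\in[0,1]$. The *situation* in round $t$ consists of all earlier problems, choices and rewards, together with $\mathrm{DP}_t$.

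An *agent* $\alpha$ maps each situation to a choice $\alpha^c_t\in\mathrm{DP}_t$ and a rational estimate $\alpha^e_t\in[0,1]$. A *hypothesis* $h$ is a map of the same type, whose outputs are called a recommendation and a promise. A *play* is any sequence of problems and rewards, with the choices supplied by $\alpha$. Thus plays include those produced by environments that predict the agent.

**Definition 1** ([13]). Fix a play.

- The agent *does not overestimate* if $\limsup_T\mathcal L_T/T\le0$, where $\mathcal L_T=\sum_{t\le T}(\alpha^e_t-r_t)$.
- A *test set* for $h$ is a set $M$ of rounds in which $\alpha^c_t=h^c_t$. The *record* of $h$ at time $T$ is $\sum_{t\in M,\,t\le T}(r_t-h^e_t)$.
- The agent *rejects* $h$ at time $t$ if $h^e_t>\alpha^e_t$. It *covers* $h$ with $M$ if there are finitely many rejections, or if the record tends to $-\infty$ along the times of rejection.

The agent is a *BRIA* for a class $\mathbb H$ if it does not overestimate and covers each $h\in\mathbb H$ with some test set.

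Unless we say otherwise, we require this on every play. A *repeated problem* is a decision problem $D$ together with a finite set $R\supseteq\{0,1\}$ of possible rewards. A BRIA *in* $(D,R)$ need only satisfy the criterion on plays with $\mathrm{DP}_t=D$ and $r_t\in R$ throughout. We allow $|D|=1$.

### 2.2 Selecting tests

A *test rule* is a total function that receives the current situation and the outputs of a hypothesis up to the current round, and returns a bit. Its test set for $h$ consists of the rounds in which it returns $1$ and $\alpha^c_t=h^c_t$. In particular, it decides before seeing the reward.

**Definition 2.** A BRIA has *open tests* if there are test rules $\tau_1,\tau_2,\dots$ such that, for each $h\in\mathbb H$, one of these rules yields coverage of $h$ on every play. It has *secret tests* if there is a randomized test rule such that, on every play, with probability $1$ the rule yields coverage of all $h\in\mathbb H$.

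The random bits are secret in the sense that the play does not depend on them. An oracle $X$ *computes* such a BRIA if it computes $\alpha$ and, uniformly, the test rules.

In [13], a computable BRIA lists in each round the hypotheses being tested. This is the special case of open tests in which the rules read only the situation.

### 2.3 Classes of hypotheses

The *graph* of $h$ is the language
$$G_h=\{(s,a,q): h^c(s)=a\text{ and }h^e(s)\ge q\},$$
where $s$ is a situation and $q$ is rational. For a class $\mathcal C$ of languages, $\mathbb H(\mathcal C)$ consists of the hypotheses whose graphs lie in $\mathcal C$. We call $\mathcal C$ *closed* if it is nonempty and closed downward under polynomial-time Turing reductions.

Examples are $\mathrm P$ and the class $\mathrm{REC}$ of decidable languages. We call the members of $\mathbb H(\mathrm{REC})$ *computable*. Our results are unchanged if computable hypotheses must print their promises exactly.

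A class $\mathcal C$ is *$X$-subuniform* if some uniformly $X$-decidable sequence of languages $G_1,G_2,\dots$ includes every member of $\mathcal C$. This expresses that $X$ can run all of the hypotheses without risking a computation that never halts.

Finally, we fix a way of rounding. *Epoch $k$* consists of the rounds $2^k\le t<2^{k+1}$. Any language $G$ defines a hypothesis $[G]$ as follows. In a situation $s$ of epoch $k$, take the largest multiple $q\in[0,1]$ of $4^{-k}$ such that $(s,a,q)\in G$ for some available $a$. Recommend the first such $a$ and promise $\min(1,q+4^{-k})$. If there is no such $q$, recommend the first option and promise $0$.

We write $\hat h=[G_h]$. It has the same recommendations as $h$, and $h^e\le\hat h^e\le h^e+4^{-k}$ in epoch $k$. The rounding errors sum to at most $2^{-k}$ in epoch $k$, and to at most $2$ overall.

## 3 Hedging between hypotheses

Suppose that a hypothesis knows a remote binary digit of $\pi$ and the agent does not. Here are two attempts to make the agent's ignorance matter.

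**Short bets.** The hypothesis promises $1$ in one of two rounds, and the digit determines which. The agent can estimate $1$ in both. If such bets are rare, the cost vanishes on average.

**Long bets.** The hypothesis promises $1$ throughout one of two long intervals. Now the agent cannot afford to be wrong for a whole interval. However, it can treat the two possibilities as separate candidates and trust each until it disappoints. If the real hypothesis is dropped, then it has broken some promises, which seems to justify the rejection.

The second argument overlooks one thing. A hypothesis may arrive with a large positive record, and then a few broken promises do not justify rejecting it. The agent can afford to let the hypothesis spend this credit, because the agent underestimated its rewards while the credit was earned. But an agent who hedges must extend the credit to both candidates, although it was earned only once.

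## 4 Open tests require computing the hypotheses

An environment that predicts the tests can bring about this situation at will. Call a hypothesis *oblivious* if it always recommends the first option and its promise depends only on $t$.

**Theorem 1.** *Let $\mathcal C$ be closed, let $X$ be an oracle, and let $(D,R)$ be any repeated problem. The following are equivalent.*

1. *$X$ computes a BRIA with open tests for $\mathbb H(\mathcal C)$.*
2. *$X$ computes a BRIA with open tests in $(D,R)$ for the oblivious members of $\mathbb H(\mathcal C)$.*
3. *$\mathcal C$ is $X$-subuniform.*

For closed classes, then, the enumerability assumption of [13, Thm. 1] cannot be avoided. Any algorithm that satisfies the criterion, even with one option and binary rewards, provides the means to run an auction among all the hypotheses.

The idea for the implication from 2 to 3 is as follows. A hypothesis first promises $1/2$ for a long time. The environment pays $1$ in test rounds and $0$ in other rounds. To avoid overestimating, the agent has to test often. The environment lets the hypothesis collect a credit of $N$, while the agent underestimates by at most about $N$.

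The hypothesis then promises $1$ in one of two intervals of length $3N/4$, and all rewards are $0$. Its record stays nonnegative, so the agent must match these promises. But the agent cannot afford high estimates in both intervals. Its estimates therefore reveal which interval the hypothesis selected, although no reward has carried this information.

We next apply the theorem to all computable hypotheses. An oracle $X$ is *high* if $X'\ge_T\emptyset''$. By Martin's theorem [11], this holds if and only if $X$ computes a function that eventually exceeds every computable function. An oracle is *PA* if it computes a complete consistent extension of Peano arithmetic. Equivalently, it computes a total $\{0,1\}$-valued extension of the universal $\{0,1\}$-valued partial computable function.

**Theorem 2.** *An oracle computes a BRIA with open tests for all computable hypotheses if and only if it is high or PA. The same holds within each repeated problem.*

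This combines Theorem 1 with Jockusch's work on subuniformity [7]. An ideal BRIA must either be able to outwait every total computation, or hold a consistent opinion on every arithmetical sentence. The latter is a weak form of logical omniscience.

The extraction is efficient, so it also applies to bounded resources.

**Theorem 3.** *Fix a repeated problem, and consider open tests whose rules read only the situation. The following are equivalent.*

1. *For some $c$, there is a BRIA for $\mathbb H(\mathrm P)$ whose agent and test rules each use space $O(t^c)$ in round $t$, counting output.*
2. *For some $d$, every language in $\mathrm P$ is decidable in space $O(n^d)$.*

*The equivalence also holds with Boolean circuit size in place of space.*

Deciding whether such a polynomial-space BRIA exists would separate complexity classes either way. If it exists, then $\mathrm P\ne\mathrm{PSPACE}$ by the space hierarchy theorem. If it does not, then $\mathrm L\ne\mathrm P$.

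## 5 Secret tests permit hedging

We now show that the strategy of Sect. 3 succeeds when the environment cannot predict the tests. Fix a repeated problem. Each epoch then has finitely many situations, so the behavior of $\hat h$ in an epoch is a finite table.

**Definition 3.** A *shortlist* for $\mathbb H$ assigns to each epoch $k$ a list of $\ell_k$ tables, called *candidates*, such that for every $h\in\mathbb H$ the table of $\hat h$ is listed in all but finitely many epochs.

We say that overestimation is *uniformly sublinear* if a single bound $\mathcal L_T\le\rho(T)=o(T)$ holds on all plays. The auction of [13] has this property.

**Theorem 4.** *Suppose that $X$ computes a shortlist for $\mathbb H$ in a repeated problem.*

1. *If $\ell_k=o(2^k)$, then $X$ computes a BRIA for $\mathbb H$ in this problem, with unrestricted test sets.*
2. *If $\ell_k=O(2^{k/10})$, then $X$ computes one with secret tests.*

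*In both cases, overestimation is uniformly sublinear.*

For the second part, the agent holds a fresh auction among the candidates in each epoch. It counts a round as a test with a probability that grows with the winning candidate's losses. Heavy losses therefore enter the record, while no candidate can build up much credit. The coins never affect a choice or an estimate.

The difference between the two kinds of tests can be as large as Theorem 2 allows.

**Theorem 5.** *There is a closed class $\mathcal C$ with $\mathrm P\subseteq\mathcal C\subseteq\mathrm{REC}$ such that the following holds in every repeated problem. There is a computable BRIA with secret tests for $\mathbb H(\mathcal C)$, whereas an oracle computes one with open tests if and only if it is high or PA.*

The hypotheses in this example consult arbitrarily hard decidable questions, but so rarely that the agent can list all possible answers.

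## 6 The number of guesses a BRIA needs

We return to the class of all computable hypotheses and drop all restrictions on test sets. Write $Z{\restriction}m$ for the first $m$ entries of a sequence $Z$. Logarithms are binary.

**Definition 4.** A *guessing scheme* is a sequence of sets $L_m\subseteq\{0,1\}^m$ such that every computable binary sequence $Z$ satisfies $Z{\restriction}m\in L_m$ for all but finitely many $m$.

**Theorem 6.** *In any repeated problem, $X$ computes a BRIA for all computable hypotheses with uniformly sublinear overestimation if and only if $X$ computes a guessing scheme with $|L_m|=o(\log m)$.*

*Without uniformity, such a BRIA still yields a scheme with $|L_m|\le f(m)\log m$ for large $m$, for every computable nondecreasing unbounded $f$.*

Sufficiency follows from Theorem 4, since the tables up to time $T$ occupy $2^{O(T)}$ bits. For necessity, the environment uses $O(\log m)$ rewards to name a hash function. A hypothesis then promises $1$ in the round indicated by the hash of $Z{\restriction}m$. The agent can hedge over only $o(\log m)$ rounds. Since this holds for every hash function in a suitable family, only $o(\log m)$ strings remain possible.

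Guessing is strictly easier than the task in Theorem 2.

**Theorem 7.** *For every computable nondecreasing unbounded $f\colon\mathbb N\to\mathbb N_{\ge1}$, there is a guessing scheme with $|L_m|\le f(m)$ that, as an oracle, is neither high nor PA. Consequently, some oracle computes in every repeated problem a BRIA for all computable hypotheses with secret tests, but none with open tests.*

Randomness cannot replace the oracle altogether, even if it may affect the estimates and nothing is at stake.

**Proposition 8.** *On the play with a single option and all rewards $0$, no randomized algorithm is with positive probability a BRIA for all computable hypotheses.*

## 7 Related work

**Computing BRIAs.** The closest results are the upper and lower bounds of [13] described in Sect. 1. All of our constructions adapt their auction. A passage in the source files of [13], omitted from the typeset paper, suggests randomized testing as a way around their diagonalization argument. Theorem 5 establishes an advantage for randomization that affects only the records, and Proposition 8 gives a limit to the suggestion.

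**Inductive inference.** Bārzdiņš and Freivalds [1] showed that a class of sequences has a total computable predictor making finitely many errors exactly if it lies within an enumerable class of total functions. Kalociński and Steifer [8] characterize computable learning with sublinear regret by a related enumerability condition. Their adversary may present any natural number in each round, and so can ask a hard question every time. The environment of Theorem 1 has no such channel, and the agent may err infinitely often. Indeed, Theorem 5 shows that no argument based only on the payoff guarantees of BRIAs could prove Theorem 1. Our proofs of Theorems 3 and 6 use the locking sequence argument of Blum and Blum [2].

**Calibration.** Paying according to the agent's predicted tests resembles Oakes's argument against deterministic calibration [12], an obstacle that Foster and Vohra [4] overcome by randomizing forecasts. For BRIAs, the deterministic task remains possible, and the obstacle takes the form of an exact computational cost.

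**Strength of oracles.** Subuniformity of the decidable sets was studied by Jockusch [7], and weaker covering notions by Kjos-Hanssen, Stephan and Terwijn [9]. Guessing schemes are a bounded form of traces. Tracing all computable functions, with no bound on their values, is equivalent to highness (see [3]). The main device in our proof of Theorem 7, merging two small approximations into one admissible approximation, comes from Greenberg, Miller and Nies [6]. Proposition 8 uses the classical majority argument for probabilistic machines [10].

## 8 Conclusion

A BRIA with open tests must be able to compute its hypotheses. This requirement comes from the environment's ability to predict which rounds count as tests, and it disappears when that is kept secret. Several questions remain. We have not determined the exact oracle strength needed for secret tests, and the exponent $1/10$ in Theorem 4 is not optimized. We do not know whether uniformity can be removed from the equivalence in Theorem 6. Finally, logical inductors [5] are also constructed by enumerating their critics, and it would be interesting to know whether they obey an analogue of Theorem 1.

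## A Proofs

### A.1 An extraction lemma

Let $N_n=2^{2^n}$. Divide time into blocks $n=1,2,\dots$. With $N=N_n$, block $n$ consists of the following phases, in order:

- a *question phase* of $\sqrt N=N_{n-1}$ rounds;
- a *saving phase* of $6N$ rounds;
- two *spending phases*, numbered $0$ and $1$, of $3N/4$ rounds each.

Only $O(\sqrt N)$ rounds precede the saving phase of block $n$. The *question* $x_n\in\{0,1\}^{\sqrt N}$ records which rewards in the question phase equal $1$.

We identify a language $Z$ with its indicator function. The hypothesis $h_Z$ always recommends the first option. In block $n$ it promises $1/2$ in the saving phase, $1$ in spending phase $Z(x_n)$, and $0$ elsewhere.

**Lemma 9.** *Fix a repeated problem, an agent $\alpha$ and a test rule $\tau$. There is a total function $A$, computed by a fixed procedure that simulates $O(N_n)$ rounds using $\alpha$ and $\tau$, with the following property. Suppose that on every play $\alpha$ does not overestimate and covers $h_Z$ using $\tau$. Then for every infinite sequence of questions,*
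$$A\big(x_1,\dots,x_n;\,Z(x_1),\dots,Z(x_{n-1})\big)=Z(x_n)$$
*for all but finitely many $n$.*

*Proof.* **1. The play.** In the question phase of block $n$, pay the bits of $x_n$. In the saving phase, let $g$ be the record that $h_Z$ has gained so far in this phase. Pay $1$ if the round is a test and $g<N$, and pay $0$ otherwise. In the spending phases, pay $0$ throughout if $g$ reached $N$ at some point, and pay $1$ throughout otherwise.

**2. The record is never negative.** In a saving phase, each test raises $g$ by $1/2$ until $g$ reaches $N$. Afterwards $g$ stays in $\{N-1/2,N\}$. If the spending phases pay $0$, the hypothesis loses at most $3N/4\le N-1/2$ in them. It loses nothing in spending phases that pay $1$, or in question phases. Coverage therefore implies that there are finitely many rejections. In particular,
$$\sum_{t\le T}\max(0,h^e_{Z,t}-\alpha^e_t)=o(T).\tag{1}$$

**3. Saving eventually succeeds.** Let $u$ be the number of rounds of the saving phase that are not tests, and let $g$ have its final value. Then
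$$\sum_{t\text{ in the saving phase}}(h^e_{Z,t}-r_t)=u/2-g.\tag{2}$$
If $g$ never reaches $N$, there are fewer than $2N$ tests, so $u>4N$ and (2) exceeds $N$. By (1), we then have $\mathcal L_T\ge N-o(N)$ at the end of the phase, where $T=O(N)$. Since $\alpha$ does not overestimate, this occurs in finitely many blocks. Thus all late spending phases pay $0$.

**4. Reading off the answer.** Let $E_b$ be the sum of the estimates in spending phase $b$, and let $z=Z(x_n)$. By (1), $E_z\ge3N/4-o(N)$. Since (2) is at least $-N$, at the end of a late block we have
$$\mathcal L_T\ge-N+E_0+E_1-o(N).$$
As $\mathcal L_T\le o(N)$, it follows that $E_{1-z}\le N/4+o(N)$. Hence $E_z>E_{1-z}$ for all large $n$.

The play up to the end of the $n$-th saving phase depends on $Z$ only through $Z(x_1),\dots,Z(x_{n-1})$. Let $A$ simulate it from the bits supplied as arguments, continue with zero rewards, and output the $b$ with the larger $E_b$ (and $0$ in case of a tie). ∎

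Coverage was used only to obtain (1). The lemma would therefore survive if the criterion permitted unjustified rejections on a set of density zero.

### A.2 Proof of Theorem 1

Statement 1 clearly implies statement 2.

**From 2 to 3.** Let $w_1,w_2,\dots$ list the binary strings in the standard order. For $Y\in\mathcal C$, let $Z$ contain exactly the strings of length $N_{n-1}$ for those $n$ with $w_n\in Y$. Then $h_Z$ is oblivious, and its graph reduces to $Y$ in polynomial time. So it is covered using some rule $\tau_i$.

Let $A_i$ be the function of Lemma 9 for $\tau_i$, and let all questions consist of zeros. For every $i$ and every finite binary string $\sigma$, define a sequence $z$ by
$$z_n=\begin{cases}\sigma_n&\text{if }n\le|\sigma|,\\ A_i(x_1,\dots,x_n;z_1,\dots,z_{n-1})&\text{otherwise.}\end{cases}$$
These sequences are total and uniformly $X$-computable. Take the right $i$, and let $\sigma$ be a sufficiently long prefix of $(Y(w_n))_n$. By Lemma 9 and induction, $z_n=Y(w_n)$ for all $n$.

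**From 3 to 1.** Let $G_1,G_2,\dots$ witness subuniformity. We hold an auction among the $[G_i]$. The *score* $S_i$ is the sum of reward minus promise over the rounds that $i$ has won. In round $t$, call $i$ *eligible* if $i\le t^{1/4}$ and $S_i\ge-t^{1/4}$.

The eligible index with the highest promise wins, with ties going to the least index. The agent adopts the winner's recommendation and promise. If no index is eligible, it takes the first option and estimates $0$. The rule $\tau_i$ selects the rounds that $i$ wins. All of this is $X$-computable.

*No overestimation.* By time $T$, at most $T^{1/4}$ indices have won, and each has score at least $-T^{1/4}-1$. Hence $\mathcal L_T\le T^{1/2}+T^{1/4}$.

*Coverage.* Let $G_i=G_h$. If $h$ is rejected at a time $t\ge i^4$, then $i$ is ineligible, because $\hat h^e_t\ge h^e_t$. So $S_i<-t^{1/4}$, and the record of $h$ is less than $2-t^{1/4}$. ∎

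### A.3 Proof of Theorem 2

By Theorem 1, we need that $\mathrm{REC}$ is $X$-subuniform if and only if $X$ is high or PA. This is known and goes back to [7]. We include the argument for completeness. Let $\varphi_e$ be the $e$-th partial computable function, and let $\psi$ be the universal $\{0,1\}$-valued one.

If $X$ is PA, the rows of a total extension of $\psi$ include every decidable language. If $X$ is high, let $F\le_TX$ eventually exceed every computable function. Let $G_{e,j}$ contain $x$ if $\varphi_e(x)$ outputs $1$ within $F(x)+j$ steps. Every decidable language is some $G_{e,j}$.

Conversely, let $G_1,G_2,\dots$ witness subuniformity, and suppose that $X$ is not PA. Define $\theta_e(n,y)$ by running $\varphi_e(n)$ and $\psi(y)$ in parallel. Output $0$ if the former halts first, and $\psi(y)$ if the latter does.

If $\varphi_e$ is total, then so is $\theta_e$, and some $G_i$ equals it. If $\varphi_e(n)$ diverges, then $\theta_e(n,\cdot)=\psi$, so no $G_i$ extends $\theta_e$. Thus $\varphi_e$ is total if and only if some $G_i$ extends $\theta_e$, which is a $\Sigma^0_2(X)$ condition. Totality is also $\Pi^0_2$, and hence computable from $X'$. Since it is $\Pi^0_2$-complete, $X$ is high. ∎

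### A.4 Proof of Theorem 3

**From 1 to 2.** Let $Y\in\mathrm P$ and $Z=\{y10^j:y\in Y,\ j\ge0\}$. Then $h_Z\in\mathbb H(\mathrm P)$, so Lemma 9 applies with one of the test rules.

There are questions $x_1,\dots,x_m$ such that, in every continuation, $A$ answers all later questions correctly when supplied with the correct earlier answers. Otherwise we could keep extending a sequence of questions so as to produce infinitely many errors. Hardwire these $m$ questions and their answers.

Given $y$, take the least $n>m$ with $N_{n-1}>|y|$, and pad $y$ to a question $x_n=y10^j$. Use all-zero questions in the intermediate blocks, and compute the answers one after another with $A$. The last answer is $Y(y)$.

We have $N_n=O(|y|^4)$. The space or circuit size needed for the simulation is polynomial in $N_n$, with an exponent that depends only on $c$. Hence $d$ does not depend on $Y$.

**From 2 to 1.** For space, list all machines, each infinitely often. Let $G_i$ be the language of the $i$-th machine when it is made to reject upon looping or exceeding space $in^d+i$. For circuits, list the languages of $\mathrm P$, inserting copies of the empty language so that $G_i$ has circuits of size at most $in^d+i$. In either case the list includes all of $\mathrm P$.

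Up to round $t$, the auction of A.2 makes polynomially many queries of polynomial length, all to languages $G_i$ with $i\le t^{1/4}$. Its other operations take polynomial time. So the agent and the winning index can be computed within a fixed polynomial bound. ∎

### A.5 Proof of Theorem 4

In both parts, all candidates are *live* at the start of their epoch. The live candidate with the highest promise wins the round, with ties going to the least index, and the agent adopts its outputs. If none is live, the agent takes the first option and estimates $0$.

**Part 1.** A candidate's *shortfall* is the sum of $\max(0,\alpha^e_t-r_t)$ over the rounds it has won. It stays live while its shortfall is at most $2$. Overestimation in any initial part of epoch $k$ is then at most $3\ell_k$. Thus $\mathcal L_T\le3\sum_{k\le\log T}\ell_k=o(T)$ on all plays.

As the test set for $h$, take all rounds with $\alpha^c_t=h^c_t$ and $r_t<h^e_t$. The record is nonincreasing. If $h$ is rejected in an epoch in which $\hat h$ is listed, then that candidate has shortfall above $2$. So the record falls by at least $2-2^{-k}\ge1$ in this epoch. Infinitely many rejections therefore send it to $-\infty$.

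**Part 2.** Write $n=2^k$. Let $S_j(T)$ be the sum of $r_t-\alpha^e_t$ over the rounds $t\le T$ of epoch $k$ that candidate $j$ has won. It stays live while this score is at least $-n^{4/5}$.

*No overestimation.* In any initial part of the epoch, overestimation is at most $\ell_k(n^{4/5}+1)=O(n^{9/10})$. Hence $\mathcal L_T\le O(T^{9/10})$ on all plays.

*The tests.* Let $B=\lceil\sqrt n\rceil$ and $\phi(S)=\min(1,\max(0,-S/B))$. If the winner of a round enters it with score $S$, *mark* the round with probability $\phi(S)$, independently of other rounds. A round is a test for $h$ if it is marked and its winner has agreed with $\hat h$ in all rounds of the epoch so far, including the current one. A test rule has the information needed to check this.

*Marked rounds.* Fix a play. This fixes all winners, scores and marking probabilities. Let $K_j(T)$ be the part of the sum $S_j(T)$ that comes from marked rounds. Put $\Phi(S)=\int_S^\infty\phi(u)\,du$. Since $\phi$ is $1/B$-Lipschitz, for $|x|\le1$ we have
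$$\phi(S)\,x\le\Phi(S)-\Phi(S+x)+\frac1{2B}.$$
Also, $\Phi(0)=0$ and $\Phi(S)\ge\max(0,-S-B)$. Summing over the rounds won by $j$ gives
$$\mathbb E\,K_j(T)\le-\Phi(S_j(T))+\frac n{2B}\le\min(0,S_j(T))+3\sqrt n.$$

By Hoeffding's inequality, $K_j(T)$ exceeds its mean by $n^{3/5}$ with probability at most $\exp(-2n^{1/5})$. There are $n\ell_k$ pairs $(j,T)$. By the Borel–Cantelli lemma, with probability $1$ all late epochs satisfy
$$K_j(T)\le\min(0,S_j(T))+4n^{3/5}\quad\text{for all }j\text{ and }T.\tag{3}$$

*Coverage.* Assume this event, and let $h\in\mathbb H$. For $T$ in a late epoch, let $T_j\le T$ be the last round up to which candidate $j$ has always agreed with $\hat h$. Candidates that disagree in the first round contribute nothing and are omitted. The record that $h$ gains in the epoch up to $T$ is at most
$$1+\sum_jK_j(T_j),$$
where the $1$ accounts for rounding. By (3), this is at most $O(n^{7/10})$. Summing over epochs, the record carried into epoch $k$ is also at most $O(n^{7/10})$.

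Now suppose that $h$ is rejected at $T$. The candidate $j$ that equals $\hat h$ is then not live. For this candidate, $T_j=T$ and $S_j(T)<-n^{4/5}$. By (3), the record of $h$ at $T$ is at most $-n^{4/5}+O(n^{7/10})$, which tends to $-\infty$. ∎

### A.6 Proof of Theorem 5

Let $\mathcal C$ consist of the languages that are polynomial-time Turing reducible to a decidable subset of $\{1^{N_n}:n\ge1\}$. This class is closed and lies between $\mathrm P$ and $\mathrm{REC}$. For each decidable $Y$, it contains $\{1^{N_n}:w_n\in Y\}$. So $\mathcal C$ is $X$-subuniform if and only if $\mathrm{REC}$ is. The claim about open tests follows from Theorem 1 and A.3.

For the shortlist in epoch $k\ge1$, consider each of the first $k$ oracle machines and each subset of $\{1^{N_n}:N_n\le2^{k^2}\}$. Let $G$ be the language that this machine accepts with this oracle within $2^{k^2}$ steps, and list the table of $[G]$. There are at most $k^2$ subsets, so $\ell_k\le k^3$.

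Let $h\in\mathbb H(\mathcal C)$. The queries to $G_h$ that determine $\hat h$ in epoch $k$ have length $2^{O(k)}$. For large $k$, the reduction answers them within $2^{k^2}$ steps, and so consults only oracle strings of at most that length. Hence $\hat h$ is listed, and Theorem 4 applies. ∎

### A.7 Proof of Theorem 6

**1. From guesses to a shortlist.** Write the tables of $\hat h$ for successive epochs in binary, with a fixed entry width in each epoch. If $h$ is computable, their concatenation is a computable sequence. The tables through epoch $k$ occupy $m_k$ bits, where $m_k$ does not depend on $h$ and $\log m_k=O(2^k)$.

For each string in $L_{m_k}$, list its last table if that table is well formed. This is a shortlist with $\ell_k\le|L_{m_k}|$. If $|L_m|=o(\log m)$, then Theorem 4 gives the required BRIA.

The remaining steps prove the converse. Let $\alpha$ be an $X$-computable BRIA for all computable hypotheses.

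**2. Hash functions.** This step is a standard list-recovery argument. For $m\ge2$, put $W=\lceil\log m\rceil$ and $J=6mW$. There are functions
$$C_{m,1},\dots,C_{m,J}\colon\{0,1\}^m\to\{1,\dots,W\}$$
such that any two distinct strings collide under at most $2J/W$ of them. Indeed, for random functions, Chernoff's bound shows that a given pair fails with probability at most $e^{-2m}$, and there are fewer than $4^m$ pairs. We find such functions by exhaustive search.

Suppose that $F_1,\dots,F_J$ each have size at most $\ell$, where $2\ell+1\le W/2$. We claim that
$$\big|\{y:C_{m,j}(y)\in F_j\text{ for all }j\}\big|\le2\ell.\tag{4}$$
Otherwise take $a=2\ell+1$ such strings. Averaged over $j$, the number of colliding pairs among them is at most $a^2/W\le a/2$. So for some $j$ they have at least $a/2>\ell$ distinct hashes, a contradiction.

**3. Messages.** Encode $(m,j)$ by a standard pairing as an integer with $O(W)$ bits. For $p\ge1$, the *message* $(p,m,j)$ consists of $0^p1$, then $0^{d+1}1$ for each base-$2^p$ digit $d$ of this integer, and then a final $1$. Messages form a decidable prefix-free set. A message has length $O_p(W)$. It contains $O(W/p+1)$ ones, with an absolute implied constant.

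An *exchange* is a string of binary rewards consisting of a message followed by a *window* of $W$ rounds. For a computable sequence $Z$, the hypothesis $h^Z$ recommends the first option and parses the past rewards into exchanges. In the window after the message $(p,m,j)$, it promises $1$ at position $C_{m,j}(Z{\restriction}m)$. In all other rounds, including when parsing fails, it promises $0$. Call an exchange *honest* if the rewards in its window equal these promises.

**4. Lists.** For any binary string $\sigma$, run $\alpha$ on the rewards $\sigma$, followed by the message $(p,m,j)$ and then $W$ zeros. Let $F(\sigma,p,m,j)$ be the set of positions among these last $W$ rounds at which $\alpha$ estimates $1$. Define
$$L^\sigma_m=\{y\in\{0,1\}^m: C_{m,j}(y)\in F(\sigma,p,m,j)\text{ for all }p\le m\text{ and }j\le J\}.$$
These sets are uniformly $X$-computable.

On a play made of honest exchanges, the record of $h^Z$ is nonnegative for every test set. So $h^Z$ is rejected finitely often on such a play. Hence there is a string $\sigma$ of honest exchanges such that no single further honest exchange contains a rejection. Otherwise we could append exchanges with rejections forever.

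Until the promised reward is paid, an honest window looks the same as a window of zeros. For this $\sigma$, we therefore have $Z{\restriction}m\in L^\sigma_m$ for all $m\ge2$.

**5. The lists are short.** Assume that $\mathcal L_T\le\rho(T)=o(T)$ on all plays. The sum of the estimates equals $\mathcal L_T$ plus the sum of the rewards. Thus
$$|F(\sigma,p,m,j)|\le\rho(T)+|\sigma|+O(W/p+1),\qquad\text{where }W\le T\le|\sigma|+O_p(W).$$
For fixed $\sigma$ and $p$, this gives $\limsup_m\max_j|F(\sigma,p,m,j)|/W=O(1/p)$. Since $p$ is arbitrary, (4) shows that $|L^\sigma_m|=o(\log m)$ for every $\sigma$.

List the binary strings as $\sigma_1,\sigma_2,\dots$. Let $I(m)$ be the largest $I\le m$ with $\sum_{i\le I}|L_m^{\sigma_i}|\le(\log m)/I$, or $0$ if there is none. Then $I(m)\to\infty$. So $L_m=\bigcup_{i\le I(m)}L^{\sigma_i}_m$ is an $X$-computable guessing scheme of size $o(\log m)$.

**6. Without uniformity.** Fix $p$ so that, for large $m$, messages contain at most $W/16$ ones. Fix $c$ so that exchanges with this $p$ have length at most $cW$. There is a string of exchanges, honest or not, after which $\mathcal L_T\le T/(16c)$ holds at the end of every further nonempty sequence of exchanges. Otherwise we could construct a play on which $\alpha$ overestimates.

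Given $Z$, extend this string by honest exchanges to a string $\sigma$ as in step 4. That argument still applies because the record remains bounded below. Now $|F(\sigma,p,m,j)|\le W/8+O(1)$, so by (4) we have $|L^\sigma_m|\le\log m$ for large $m$. Let $L_m$ be the union of those $L_m^{\sigma_i}$ with $i\le f(m)$ that have size at most $\log m$. ∎

### A.8 Proof of Theorem 7

We build a guessing scheme $L$ such that $\mathrm{REC}$ is not $L$-subuniform. By A.3, it is then neither high nor PA.

**1. Conditions.** Let $\mathcal X$ be the computably compact space of sequences $Y=(Y_m)_{m\ge0}$ with $Y_m\subseteq\{0,1\}^m$ and $|Y_m|\le f(m)$. For a finite initial segment $\sigma$, let $[\sigma]$ be the set of its extensions in $\mathcal X$. Write $Y\sqsubseteq Y'$ if $Y_m\subseteq Y'_m$ for all $m$. Call $Y$ *bounded* if $\sup_m|Y_m|<\infty$.

A *condition* is a pair $(\sigma,U)$, where $U\subseteq[\sigma]$ is effectively closed, has a bounded member, and is upward closed within $[\sigma]$ under $\sqsubseteq$. An *extension* of a condition lengthens $\sigma$ and shrinks $U$, both weakly.

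Suppose that $Y\in U$ is bounded, $Y\sqsubseteq Y'\in[\sigma]$ and $n\ge|\sigma|$. Then
$$(Y'{\restriction}n,\ U\cap[Y'{\restriction}n])\tag{5}$$
is an extension. Its bounded member is $Y'{\restriction}n$ followed by the tail of $Y$.

Starting from the empty segment and $\mathcal X$, we dovetail the countably many tasks below, using (5) to make the initial segments grow. Their limit $L$ lies in every $U$ chosen, since these sets are closed.

**2. Guessing a computable sequence $Z$.** Take $Y\in U$ with all $|Y_m|\le c$, and take $n\ge|\sigma|$ with $f(n)>c$. Lengthen $\sigma$ to $Y{\restriction}n$, and keep those $Y'\in U\cap[Y{\restriction}n]$ with $Z{\restriction}m\in Y'_m$ for all $m\ge n$. Adding these prefixes to $Y$ gives a bounded member, so this is a condition.

**3. Defeating an oracle machine $\Psi$ with binary outputs.** We ensure that $\Psi^L$ is not total, or that some computable sequence differs from every row $\Psi^L(i,\cdot)$. If some extension of the current condition $(\sigma,U)$ makes a fixed $\Psi^Y(i,x)$ diverge for all its members $Y$, take this extension. Suppose there is none.

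Let $x$ encode a triple $(\sigma',c,i)$, where $\sigma'$ extends $\sigma$ and $2c\le f(|\sigma'|)$. For $v\in\{0,1\}$, define
$$V_v=\{Y\in U\cap[\sigma']:\text{no }Y'\in[\sigma']\text{ with }Y\sqsubseteq Y'\text{ has }\Psi^{Y'}(i,x)=v\}.$$
This set is upward closed within $[\sigma']$. It is effectively closed because a halting computation reads only finitely many lists. Let $\mathcal B$ be the set of $Y\in[\sigma']$ with $|Y_m|\le c$ for all $m\ge|\sigma'|$.

Suppose that both $V_0$ and $V_1$ meet $\mathcal B$. The coordinatewise union of two witnesses lies in $\mathcal X$, and is a bounded member of $V_0\cap V_1$. Then $(\sigma',V_0\cap V_1)$ is an extension that forces divergence, contrary to assumption.

So some $V_v\cap\mathcal B$ is empty, and by compactness we can find such a $v$ effectively. Set $Z(x)=1-v$, and set $Z(x)=0$ if $x$ encodes no such triple. This defines a computable sequence $Z$.

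For each $i$, we add the task of making $\Psi^L(i,\cdot)$ differ from $Z$. It can be carried out from any later condition $(\sigma'',U'')$. Take $Y\in U''$ with all $|Y_m|\le c$. Take an initial segment $\sigma'$ of $Y$ that extends $\sigma''$ and has $f(|\sigma'|)\ge2c$. Let $x$ encode $(\sigma',c,i)$, and let $v=1-Z(x)$.

Since $Y\in U\cap\mathcal B$, we have $Y\notin V_v$. So some $Y'\in[\sigma']$ with $Y\sqsubseteq Y'$ has $\Psi^{Y'}(i,x)=v$. Apply (5) to $(\sigma'',U'')$ with $n$ large enough to preserve this computation.

**4. The consequence for BRIAs.** Take $f(m)=\lceil\log\log(m+4)\rceil$. By step 1 of A.7, $L$ computes shortlists with $\ell_k=O(k)$ in every repeated problem. Theorem 4 provides secret tests, and Theorem 2 rules out open ones. ∎

### A.9 Proof of Proposition 8

Suppose that an algorithm succeeds with positive probability. By the Lebesgue density theorem, fixing finitely many of its random bits raises this probability above $0.9$.

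On successful runs, the average estimate tends to $0$. By bounded convergence, for each $k$ there are therefore arbitrarily large $t$ such that, with probability above $0.8$, the estimate $\alpha^e_t$ is defined and less than $2^{-k}$. Such a $t$ can be found by enumerating finite strings of random bits. We obtain a computable sequence $t_1<t_2<\cdots$ with this property for $k=1,2,\dots$.

Let $h$ promise $2^{-k}$ in round $t_k$ and $0$ in all other rounds. Its record is at least $-1$ on any test set, so successful runs reject it finitely often. But it is rejected at each $t_k$ with probability above $0.8$. It is hence rejected infinitely often with probability at least $0.8$, a contradiction. ∎
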